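# Adaptivity of Deep Neural Networks to Intrinsic Dimensionality in an Unknown Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that deep neural networks (DNNs) adapt to the metric in which data are low dimensional. Existing theory fixes a metric on $\mathbb R^D$ in advance, and kernel methods then attain the same rate as DNNs. We assume only that, in *some unknown* metric, the covariates have Minkowski dimension $d$ and the regression function has smoothness $\beta$. We determine the cost of not knowing the metric, up to logarithmic factors. For $\beta\le1$, the minimax rate over all coordinatewise monotone translation-invariant metrics is $n^{-2\beta/(2\beta+d)}$, with no power of $D$. Over all norms it is $(D^{d/(d+2)}/n)^{2\beta/(2\beta+d)}$, for $\beta\le\min\{2,1+d/2\}$ and $n\ge D^{2+4\beta/d}$. A single least squares DNN estimator attains both rates, and six layers suffice. Linear estimators need $D^{d/2-o(1)}$ times more observations than with a known metric, even when an oracle tunes a full Mahalanobis matrix for them.

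## 1. Introduction

The low intrinsic dimension of data is a leading explanation for the success of DNNs. It is usually studied in the regression model
$$Y_i=f_0(X_i)+\xi_i,\qquad X_i\sim\mu,\qquad i=1,\dots,n,\tag{1}$$
where $\mu$ is a distribution on $[0,1]^D$, the $\xi_i$ are $N(0,\sigma^2)$ with $\sigma>0$, and all $X_i$ and $\xi_i$ are independent. The generalization error of an estimator $\hat f$ is $E\|\hat f-f_0\|_{L^2(\mu)}^2$.

Nakada and Imaizumi (2020) proved that DNNs attain the rate $n^{-2\beta/(2\beta+d)}$, up to logarithms, when $f_0$ is $\beta$-Hölder and the support of $\mu$ has Minkowski dimension less than $d$. They presented this as an advantage of DNNs over other adaptive estimators. However, the same rate holds for nearest neighbors when $\beta\le1$ (Kulkarni and Posner, 1995). It has since been proved for Gaussian support vector machines (Hamm and Steinwart, 2021) and Gaussian processes (Tang et al., 2024). The Minkowski dimension alone therefore does not separate DNNs from these methods.

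All these results measure dimension and smoothness in a prescribed metric, either $\ell^\infty$ or $\ell^2$. The choice matters when $D$ is large. Passing from one of these norms to the other can multiply covering numbers by $D^{d/2}$, and neither need be the right distance between two images. A kernel method has to be given a metric, whereas a network does not. We ask whether a network performs as if it had been given the best one.

Table 1 gives the answer. Each entry is the factor $q$ in the rate $(q/n)^{2\beta/(2\beta+d)}$, so $q$ multiplies the required sample size.

| | All monotone metrics | All seminorms |
|---|---|---|
| Metric known | $1$ | $1$ |
| Tuned linear estimators (Theorem 4) | at least $D^{d/2-o(1)}$ | at least $D^{d/2-o(1)}$ |
| **DNNs** (Theorem 2) | $1$ | $D^{d/(d+2)}$ |
| Minimax lower bound (Theorem 3) | $1$ | $D^{d/(d+2)}$ |

*Table 1: The cost of an unknown metric, up to logarithmic factors, for $\beta\le1$ and $n$ larger than a power of $D$.*

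The main difficulty is that the metric cannot be estimated. Different subsets of an exponentially large family of nearly orthogonal functionals define essentially different seminorms, so there are doubly exponentially many candidates. Our networks never represent the metric. They represent a tree of cuts that partitions the support, and each cut is made cheap by random sampling.

Our contributions are as follows.

1. We give approximation and generalization bounds for DNNs that hold uniformly over all monotone metrics and over all seminorms.
2. We prove matching minimax lower bounds. They identify $D^{d/(d+2)}$ as the cost of an unknown norm.
3. We prove an advantage of DNNs on intrinsically low dimensional data. It holds against all linear estimators, including kernel methods with a learned Mahalanobis metric.

Section 2 defines the model. Sections 3 and 4 state the approximation and generalization results. Section 5 compares DNNs with other methods, and Section 6 concludes. The appendices contain full proofs.

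### 1.1 Basic Notation

We write $[m]=\{1,\dots,m\}$, $\rho(t)=\max\{t,0\}$, $s=\lceil\beta\rceil-1$ and $\Lambda=\log(enD)$. Positive constants $c,C$ depend only on $(\beta,d,\sigma)$ unless stated otherwise. They never depend on $n$, $D$, $\mu$ or the metric. The symbol $\tilde O$ hides a factor $C\Lambda^C$. In approximation statements, $n$ is replaced in $\Lambda$ by the inverse of the accuracy.

## 2. Intrinsic Low Dimensionality in an Unknown Metric

### 2.1 Classes of Metrics

**Definition 1 (Gauge).** A *gauge* is a continuous, even, subadditive function $\omega:\mathbb R^D\to[0,\infty)$ with $\omega(0)=0$. It defines the distance $\omega(x-x')$.

- $\Omega_{\rm mon}$ is the class of *monotone* gauges: $\omega(u)\le\omega(v)$ whenever $|u_l|\le|v_l|$ for all $l$.
- For $1\le\kappa\le\sqrt D$, $\Omega_\kappa$ is the class of seminorms for which some matrix $T$ satisfies $\omega(u)\le\|Tu\|_2\le\kappa\,\omega(u)$ for all $u$.

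By John's theorem (John, 1948), a seminorm that depends on $k$ coordinates belongs to $\Omega_{\sqrt k}$. In particular, $\Omega_{\sqrt D}$ is the class of all seminorms.

The class $\Omega_{\rm mon}$ contains all weighted $\ell^p$, Orlicz and group norms, and the anisotropic distances $\max_l|u_l|^{\alpha_l}$ with $0<\alpha_l\le1$. The class $\Omega_1$ consists of the Mahalanobis distances. The class $\Omega_{\sqrt D}$ also contains the total variation, nuclear and transport norms of images.

### 2.2 Notions of Dimensionality and Smoothness

An *$r$-net* of a set $E$ is a set $Z\subset E$ such that each $x\in E$ has some $z\in Z$ with $\omega(x-z)\le r$.

**Definition 2 (Dimension).** A distribution $\mu$ is *$d$-dimensional in $\omega$* if, for every $r\in(0,1]$, its support has an $r$-net with at most $r^{-d}$ points.

For a seminorm $\omega$ and a $j$-linear form $A$, let $\|A\|_\omega$ be the least $b$ such that $|A(u_1,\dots,u_j)|\le b\prod_i\omega(u_i)$ for all $u_1,\dots,u_j$.

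**Definition 3 (Hölder class).** The class $\mathcal H(\beta,\omega)$ consists of functions $f:[0,1]^D\to[-1,1]$ with the following property. For $\beta\le1$, we require $|f(x)-f(x')|\le\omega(x-x')^\beta$. For $\beta>1$ and a seminorm $\omega$, we require $f\in C^s$ and
$$\|\nabla^jf(x)\|_\omega\le1\quad(j\in[s]),\qquad \|\nabla^sf(x)-\nabla^sf(x')\|_\omega\le\omega(x-x')^{\beta-s}.$$

For $\beta,d>0$, our model is
$$\mathcal P(\beta,d,\Omega)=\{(f_0,\mu):\text{ for some }\omega\in\Omega,\ f_0\in\mathcal H(\beta,\omega)\text{ and }\mu\text{ is $d$-dimensional in }\omega\}.$$

**Relationship to other models.** Nakada and Imaizumi (2020) assume that the $\ell^\infty$ covering numbers are at most $c_\mu r^{-d}$. This is the case $\omega=\|\cdot\|_\infty/(2c_\mu^{1/d})$, after rescaling $f_0$. Gauges that ignore most coordinates give variable selection models, and seminorms of low rank give multi-index models. In these cases $\mu$ may have full support.

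Some restriction on the gauge is necessary. On $[0,1]$, every $\mu$ is $1$-dimensional in $\omega(u)=|\sin(au/2)|/5$, and $\sin(ax)/10\in\mathcal H(1,\omega)$. By Kronecker's theorem, as $a$ varies these functions approximate every pattern of values $\pm1/10$ on any finite rationally independent set. Hence no estimator is uniformly consistent over all gauges.

## 3. Approximation Results

### 3.1 Preparation

A network with $L$ layers is a composition of $L$ affine maps, with $\rho$ applied coordinatewise between consecutive maps. Let $\mathcal F(W,L)$ be the set of real-valued networks with at most $L$ layers and at most $W$ nonzero parameters, with the output clipped to $[-1,1]$. We do not bound the size of the parameters. Put
$$q_\kappa=\kappa^{2d/(d+2)},\qquad\text{so that}\quad q_{\sqrt D}=D^{d/(d+2)}.$$

### 3.2 Approximation with an Unknown Metric

**Theorem 1 (Approximation).** *Let $(f_0,\mu)\in\mathcal P(\beta,d,\Omega)$ and $0<\varepsilon\le1/2$. In each of the following cases, some $f\in\mathcal F(W,L)$ satisfies $\|f-f_0\|_{L^2(\mu)}\le\varepsilon$.*

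*(a) For $\Omega=\Omega_{\rm mon}$ and $\beta\le1$: $L=5$ and $W=\tilde O(\varepsilon^{-d/\beta})$.*

*(b) For $\Omega=\Omega_\kappa$ and $\beta\le\min\{2,1+d/2\}$: $L=6$ and $W=\tilde O(q_\kappa\varepsilon^{-d/\beta}+D^2)$.*

*(c) For $\Omega=\Omega_{\sqrt D}$ and any $\beta>0$: $L=\tilde O(1)$ and $W=\tilde O(D^{\max\{1,s\}}\varepsilon^{-d/\beta})$.*

Replacing $\omega$ by the Euclidean seminorm $\|T\cdot\|_2$ would multiply the covering bound by $\kappa^d$. Part (b) reduces this factor to at most $\kappa^2$, however large $d$ is.

**Proof Outline of Theorem 1.** We cut an $r$-net of the support recursively, choosing each threshold where few net points lie nearby. This gives a tree with $O(r^{-d})$ leaves, each of diameter $\tilde O(r)$. A network of constant depth can evaluate the tree even when it is very unbalanced. For a seminorm the cuts are linear functionals, which cost $D$ parameters each. This leads to (c).

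For a monotone gauge, any two distant points are separated by an average of one-variable ramp functions that varies little on every $r$-ball. Sampling $\tilde O(1)$ of the ramps gives (a).

For (b) we use two trees. The first selects $O(r^{-d})$ functionals that detect all large distances on the support. The second works at a finer scale $\eta$, and it uses a selected functional only after all coordinates in a random basis have been localized. At that stage, a sample of $\tilde O((\kappa\eta/r)^2)$ terms of the functional is accurate enough. The sample is shared by all nodes that use this functional. The total cost is
$$\tilde O\big(\eta^{-d}+r^{-d}(\kappa\eta/r)^2+D^2\big),$$
and the first two terms balance at $\eta=r\kappa^{-2/(d+2)}$.

## 4. Generalization Results

Let $\hat f$ minimize, to within $1/n$, the criterion
$$\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2+\lambda\frac{WL\Lambda^2}{n}\qquad\text{over }W,L\in[n],\ f\in\mathcal F(W,L).\tag{2}$$
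Here $\lambda$ is a sufficiently large constant that depends only on $\sigma$. The estimator uses no knowledge of $\omega$, $\Omega$, $\beta$ or $d$.

### 4.1 Generalization Error with an Unknown Metric

**Theorem 2 (Generalization).** *In the three cases of Theorem 1, uniformly over $(f_0,\mu)\in\mathcal P(\beta,d,\Omega)$,*
$$E\|\hat f-f_0\|_{L^2(\mu)}^2=\begin{cases}\tilde O\big(n^{-2\beta/(2\beta+d)}\big)&\text{in case (a)},\\ \tilde O\big((q_\kappa/n)^{2\beta/(2\beta+d)}+D^2/n\big)&\text{in case (b)},\\ \tilde O\big((D^{\max\{1,s\}}/n)^{2\beta/(2\beta+d)}\big)&\text{in case (c)}.\end{cases}$$

In case (a), the intrinsic rate survives when $D$ is any fixed power of $n$. The proof combines Theorem 1 with an oracle inequality for (2).

### 4.2 Minimax Optimal Rate with an Unknown Metric

**Theorem 3 (Minimax lower bound).** *Let $\beta,d>0$, $D\ge\lceil d\rceil$, $1\le\kappa\le\sqrt D$ and $n\ge q_\kappa$. There is a distribution $\mu$ such that every estimator $\check f$, even one that knows $\mu$, satisfies*
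$$\sup_{f_0:\,(f_0,\mu)\in\mathcal P(\beta,d,\Omega_\kappa)}E\|\check f-f_0\|_{L^2(\mu)}^2\ge c\Big(\frac{q_\kappa}{n\Lambda^2}\Big)^{2\beta/(2\beta+d)}.$$
*The same statement holds for the class of monotone seminorms, with right-hand side $cn^{-2\beta/(2\beta+d)}$.*

Thus $\hat f$ is minimax optimal up to logarithms in case (a). It is also optimal in case (b) once $n\ge D^{2+4\beta/d}$, because the term $D^2/n$ is then dominated. In particular:

**Corollary.** *Let $\beta\le\min\{2,1+d/2\}$, $D\ge\lceil d\rceil$ and $n\ge D^{2+4\beta/d}$. Up to a power of $\Lambda$, the minimax risk over all seminorms is*
$$\big(D^{d/(d+2)}/n\big)^{2\beta/(2\beta+d)},$$
*and the DNN estimator (2) attains it.*

The rate is the same over all norms; see the end of Appendix B.3. If $\omega$ and $\mu$ are known and $\beta\le1$, averaging over the cells of an $r$-net has risk $O(r^{2\beta}+r^{-d}/n)$, which is free of $D$. In that range, the factor $D^{d/(d+2)}$ is due entirely to not knowing the norm.

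**Proof Outline of Theorem 3.** We place $M$ points in each of $N$ clusters. For every labeling of the points by signs, we build a seminorm in which equally labeled points of a cluster are very close. Their distance is smaller than the distance between clusters by a factor $\gamma\approx\sqrt M/\kappa$. The support is then $d$-dimensional as long as $M\gamma^d\le1$, which allows $M\approx q_\kappa$. An estimator that does not know the seminorm must learn $NM$ signs instead of $O(N)$.

## 5. Comparison with Related Studies

### 5.1 Nonparametric Analysis of DNNs

Intrinsic rates for DNNs are known on manifolds (Chen et al., 2022), on approximate manifolds with prefactors polynomial in $D$ (Jiao et al., 2023), and under an effective Minkowski dimension (Zhang et al., 2023). Nagler and Langer (2026) obtain optimal network sizes under the Minkowski condition, with constants that depend on $D$. All of these fix the metric.

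Other results let the network learn a projection, a smooth feature map or an anisotropy (Bach, 2017; Schmidt-Hieber, 2020; Cloninger and Klock, 2021; Suzuki and Nitanda, 2021; Nagler and Langer, 2026). There the network represents the unknown structure. A general norm has no such short representation.

Outside the theory of DNNs, Gottlieb et al. (2017) study regression in a known metric space, and Verma and Branson (2015) study the sample complexity of learning a Mahalanobis metric. We know of no earlier minimax result over all norms or all monotone metrics.

Several of our tools are borrowed. The tree in Lemma 1 adapts the $\ell^\infty$ search structure of Indyk (2001). Its application to other, known, norms is discussed by Andoni et al. (2017). Lemma 3 is the greedy set cover argument of Chvátal (1979), which Bhawalkar and Roughgarden (2011) apply to subadditive functions. The sampling argument is Maurey's (see Barron, 1993), and Makovoz (1996) also combines it with a net.

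### 5.2 Other Adaptive Methods

An estimator is *linear* if it has the form $\check f(x)=\sum_iY_i\,\varphi_i(x;X_1,\dots,X_n)$. This includes nearest neighbors, local polynomials, kernel ridge regression and Gaussian process posterior means. The weights $\varphi_i$ may depend on $\mu$, so any unsupervised preprocessing is allowed.

Linear estimators are known to be suboptimal for spatially inhomogeneous or sparse classes (Hayakawa and Suzuki, 2020; Imaizumi and Fukumizu, 2022). A bound for a single linear estimator would not suffice here, because tuning a metric on the responses makes an estimator nonlinear. We therefore let an oracle choose among many linear estimators after seeing both the data and $f_0$.

**Theorem 4 (Tuned linear estimators).** *Let $\beta,d,\tau>0$, $D\ge\lceil d\rceil$ and $1\le H\le n$. Let $\Omega$ be the class of monotone seminorms. There is a distribution $\mu$ such that every family $\{\check f_j\}$ of at most $e^H$ linear estimators satisfies*
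$$\sup_{f_0:\,(f_0,\mu)\in\mathcal P(\beta,d,\Omega)}E\min_j\|\check f_j-f_0\|_{L^2(\mu)}^2\ge\frac{c}{\Lambda^{d+1}}\min\Big\{\Big(\frac{D^{d/2-\tau}}{n}\Big)^{2\beta/(2\beta+d)},\ H^{-2\beta/d}\Big\},$$
*where $c$ also depends on $\tau$.*

Cross-validation over a grid of polynomial size has $H=O(\Lambda)$. Its risk stays above a negative power of $\Lambda$ for all $n\le D^{d/2-\tau}$. For $\beta\le1$, DNNs attain $\tilde O(n^{-2\beta/(2\beta+d)})$ on the same class.

Tuning all entries of a Mahalanobis matrix to $O(\Lambda)$ bits has $H=O(D^2\Lambda)$. For $n\ge D^{d/2}H^{1+2\beta/d}$, the first term in the minimum is the smaller one, so the factor $D^{d/2-\tau}$ remains. The advantage of DNNs is therefore not explained by variable selection or by learning a linear change of coordinates.

## 6. Conclusion

DNNs exploit low intrinsic dimension without being told the metric in which it is measured. They pay only logarithmic factors over all monotone metrics, and the optimal factor $D^{d/(d+2)}$ over all norms. Tuned linear estimators pay a power of $D$ whose exponent grows with $d$.

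The sharp rate over all norms remains open when $\beta>\min\{2,1+d/2\}$ or $n<D^{2+4\beta/d}$. We have not optimized the logarithmic factors, and we make no claim that (2) can be minimized efficiently.

## Appendix A. Supportive Results

The *oscillation* of a function on a finite set is its maximum minus its minimum.

**Lemma 1 (Partition tree).** *Let $Z$ be a nonempty set with $|Z|\le Q$, where $Q\ge2$, and put $K=6\lceil\log_2Q\rceil^2$. Let $\Phi$ be a family of real functions on $Z$. Grow a tree as follows. The root carries $Z$. If some member of $\Phi$ has oscillation greater than $K$ on the set $C_v$ of a node $v$, choose any such member $\varphi_v$ and give $v$ two children, with sets*
$$C_v^-=\{z\in C_v:\varphi_v(z)\le\tau_v+1\},\qquad C_v^+=\{z\in C_v:\varphi_v(z)\ge\tau_v-1\}.$$
*Otherwise $v$ is a leaf. The thresholds $\tau_v$ can be chosen so that all sets are nonempty and the tree is finite, with at most $e|Z|$ leaves.*

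**Proof.** Put $m=|C_v|$, $\theta=1/\log_2Q$ and $p=1+\log_2(1+\theta)$. By symmetry, assume that the minimum $a$ of $\varphi_v$ on $C_v$ lies more than $K/2$ below a median. Let $m_j$ be the number of $z\in C_v$ with $\varphi_v(z)\le a+3j$. Then $1\le m_j\le m/2$ for $0\le j\le K/6$.

Since $(1+\theta)^{K/6}\ge2^{\theta K/6}\ge Q$, some $j<K/6$ has $m_{j+1}\le(1+\theta)m_j$. Take $\tau_v=a+3j+2$. Both children are nonempty and smaller than $C_v$, and
$$|C_v^-|^p+|C_v^+|^p\le(1+\theta)m_j(m/2)^{p-1}+(m-m_j)m^{p-1}=m^p.$$
Hence the number of leaves is at most $|Z|^p\le|Z|(1+\theta)^{\log_2Q}\le e|Z|$. ∎

Given functions $\psi_v$ on $[0,1]^D$, we route a point $x$ from the root. It moves to the child $+$ if $\psi_v(x)>\tau_v$, and to the child $-$ otherwise. Let $\ell(x)$ be the leaf it reaches. Induction along the path shows, for $z\in Z$:
$$\text{if }|\psi_v(x)-\varphi_v(z)|\le1\text{ at every internal node }v\text{ with }z\in C_v,\text{ then }z\in C_{\ell(x)}.\tag{3}$$

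**Lemma 2 (Realization at constant depth).** *Let the tree have $N$ leaves, and attach a function $p_\ell$ to each leaf. Suppose that all $\psi_v$ and $p_\ell$ are affine functions of the last of $L_0\ge0$ hidden layers. Suppose that these layers and affine functions have $W_0$ nonzero parameters in total. Then the clipping of $x\mapsto p_{\ell(x)}(x)$ to $[-1,1]$ lies in the $L^2(\mu)$-closure of $\mathcal F(W,L_0+4)$, where $W=O(W_0+N\log 2N)$.*

**Proof.** Fix $\zeta>0$. The next layer computes $\rho(p_\ell+2)$ for each leaf. It also has one unit for each edge: $\rho(\psi_v-\tau_v)$ for the edge $-$ of $v$, and $\rho(\tau_v+\zeta-\psi_v)$ for the edge $+$. Let $V_\ell$ be the sum of the edge units on the path to $\ell$.

Order the leaves from left to right. The leaves below an edge form an interval, which we split into $O(\log2N)$ dyadic intervals. The second new layer has one unit for each dyadic interval, which sums the units of the edges whose splitting uses it. This layer also copies each $\rho(p_\ell+2)$. Then $V_\ell$ is the sum of the $O(\log2N)$ units whose intervals contain $\ell$. A third layer and the output map compute
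$$-2+\sum_\ell\rho\big(\rho(p_\ell+2)-\zeta^{-2}V_\ell\big).$$
For fixed $x$ and all small $\zeta$, we have $V_{\ell(x)}(x)=0$, and $V_\ell(x)\ge\zeta$ for every other leaf. So for small $\zeta$ the output equals $\max\{p_{\ell(x)}(x),-2\}$. After clipping, dominated convergence applies. ∎

**Lemma 3 (Additive minorant).** *Let $\omega\in\Omega_{\rm mon}$ and $\omega(h)>0$. Write $h_S$ for $h$ with the coordinates outside $S$ set to zero. There is a probability vector $\pi$ on $I=\{l:h_l\ne0\}$ such that $\pi(S)\le\log(eD)\,\omega(h_S)/\omega(h)$ for all $S\subset I$.*

**Proof.** Start with $R=I$. Choose a nonempty $S'\subset R$ that minimizes $\omega(h_{S'})/|S'|$. Assign this ratio as a price to each element of $S'$, remove $S'$ from $R$, and repeat. By subadditivity, the total price is at least $\omega(h)$.

List the elements of any $S\subset I$ in reverse order of removal. Just before the $i$-th is removed, $|S\cap R|\ge i$. Its price is therefore at most $\omega(h_{S\cap R})/|S\cap R|\le\omega(h_S)/i$. So the total price of $S$ is at most $\log(eD)\,\omega(h_S)$. Normalize the prices to obtain $\pi$. ∎

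## Appendix B. Proofs of Main Results

### B.1 Proof of Theorem 1

Let $E$ be the support of $\mu$, and let $\omega$ be a gauge as in the definition of $\mathcal P$. Fix $r=2^{-J}\le1/2$. We use Lemma 1 with $Q=2Dr^{-d}$. Put $t=C_0\log(eD/r)$ with $C_0$ large. Every union bound below involves $O(QJ)$ events of probability at most $2e^{-t}$, so their total probability is at most $r^{2\beta}$.

We construct networks of the stated sizes, with $r^{-d}$ in place of $\varepsilon^{-d/\beta}$, whose error is $\tilde O(r^\beta)$. The theorem follows by taking $r$ smaller than $\varepsilon^{1/\beta}$ by a polylogarithmic factor. By Lemma 2, it suffices to show that $|p_{\ell(x)}(x)-f_0(x)|=\tilde O(r^\beta)$ outside a set of $\mu$-measure $2r^{2\beta}$. For a net $Z$, we write $z(x)$ for a point of $Z$ nearest to $x$. At each node we fix a point $c_v\in C_v$.

**Part (a).** Let $Z$ be an $r$-net with $|Z|\le r^{-d}$, and put $\Delta=64K^2\log(eD)\,r$. For $c,c'\in Z$ with $\omega(c'-c)>\Delta$, apply Lemma 3 to $h=c'-c$ and define
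$$\varphi(x)=2K\sum_l\pi_l\,g_l(x),\qquad g_l(x)=\rho\Big(\frac{x_l-c_l}{h_l}\Big)-\rho\Big(\frac{x_l-c_l}{h_l}-1\Big)\in[0,1].$$
Then $\varphi(c)=0$ and $\varphi(c')=2K$. Apply Lemma 1 to the family of these functions. Every leaf set has $\omega$-diameter at most $\Delta$.

Suppose that $\omega(x-z)\le r$, and let $S=\{l\in I:|x_l-z_l|>|h_l|/(8K)\}$. Monotonicity and subadditivity give $\omega(h_S)\le\omega(8K(x-z))\le8Kr$. Hence $\pi(S)\le1/(8K)$, and
$$|\varphi(x)-\varphi(z)|\le2K\big(\pi(S)+1/(8K)\big)\le1/2.$$

At each internal node, draw $\lceil8K^2t\rceil$ independent indices from its vector $\pi$. Let $\psi_v$ be $2K$ times the average of the corresponding $g_l$. For fixed $x$, Hoeffding's inequality gives $|\psi_v(x)-\varphi_v(x)|\le1/2$ except with probability $2e^{-t}$. By Fubini's theorem, for some realization this holds at all nodes, for all $x$ outside a set of $\mu$-measure $r^{2\beta}$.

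For such $x\in E$, (3) gives $z(x)\in C_{\ell(x)}$. With $p_\ell=f_0(c_\ell)$, the error at $x$ is at most $(\Delta+r)^\beta$. Lemma 2 applies with $L_0=1$ and $W_0=O(K^2t\,r^{-d})$.

**Part (b).** We may take $T$ to be $D\times D$. Put $q=q_\kappa$ and $\eta=r\kappa^{-2/(d+2)}$. Then $\eta^{-d}=qr^{-d}\le Q$ and $\kappa\eta=r\sqrt q$. Let $Z$ be an $\eta$-net with $|Z|\le\eta^{-d}$. For $0\le j\le J$, let $Z_j$ be a $2^{-j}$-net with $|Z_j|\le2^{jd}$.

*Step 1. Coordinates.* Let $U$ be a uniformly random orthogonal matrix, and put
$$y(u)=\frac{\sqrt D}{\kappa\sqrt{2t}}\,UTu.$$
A coordinate of a uniform unit vector exceeds $\sqrt{2t/D}$ in absolute value with probability at most $2e^{-t}$. Also $\|T(x-z(x))\|_2\le\kappa\eta$ on $E$. By Fubini's theorem, we can fix $U$ so that
$$E_0=\{x\in E:\|y(x-z(x))\|_\infty\le\eta\}$$
has measure at least $1-r^{2\beta}$.

Let $w$ be a linear functional with $\|w\|_\omega\le b$. Since $|w(u)|\le b\|Tu\|_2$, we have $w(u)=\langle a',Tu\rangle$ with $\|a'\|_2\le b$. Therefore $w(u)=\langle a,y(u)\rangle$ with $\|a\|_1\le b\kappa\sqrt{2t}$.

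Draw $m'$ independent indices with probabilities $|a_i|/\|a\|_1$. Let $\tilde w$ be the average of $\|a\|_1\operatorname{sign}(a_i)\,y_i$ over these indices, with $\tilde w=0$ if $a=0$. Put $m=\lceil16K^2t^2q\rceil$. For each fixed $u$ with $\|y(u)\|_\infty\le2Kη$, Hoeffding's inequality shows that, except with probability $2e^{-t}$,
$$|\tilde w(u)-w(u)|\le\|a\|_1\,2K\eta\sqrt{2t/m'}\le b\,r\sqrt{m/m'}.\tag{4}$$

*Step 2. A small family of functionals.* Apply Lemma 1 to $Z_J$ and $\{w/(3Kr):\|w\|_\omega\le1\}$. By the Hahn–Banach theorem, the leaf sets have $\omega$-diameter at most $3K^2r$. Let $\mathcal W$ be the set of functionals $w$ used in this tree, so that $|\mathcal W|\le er^{-d}$. We claim that, for $x,x'\in E$,
$$|w(x-x')|\le2Kr\ \text{ for all }w\in\mathcal W\quad\Longrightarrow\quad\omega(x-x')\le(3K^2+2)r.\tag{5}$$
Indeed, route $x$ with $\psi_v=\varphi_v$, and take points $c,c'\in Z_J$ within $r$ of $x,x'$. Both $c$ and $c'$ satisfy the hypothesis of (3), so they lie in the same leaf set.

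*Step 3. The fine tree.* Apply Lemma 1 to $Z$ and
$$\Phi=\{y_i/\eta:i\in[D]\}\cup\{w/(2r):w\in\mathcal W\}.$$
Choose a function of the second kind only if no function of the first kind has oscillation greater than $K$. If $v$ is a node of the second kind or a leaf, it follows that
$$\|y(x-c_v)\|_\infty\le2K\eta\qquad\text{whenever }x\in E_0\text{ and }z(x)\in C_v.\tag{6}$$
By (5), each leaf set has $\omega$-diameter at most $(3K^2+2)r$.

For each $w\in\mathcal W$, draw one $\tilde w$ with $m'=m$. At a node of the first kind, let $\psi_v=\varphi_v$. At a node with $\varphi_v=w/(2r)$, let
$$\psi_v(x)=\big(w(c_v)+\tilde w(x-c_v)\big)/(2r).$$
Fix $x\in E_0$ and a node with $z(x)\in C_v$. If the node is of the first kind, the inequality in (3) holds by the definition of $E_0$. If it is of the second kind, then (4) and (6) show that, except with probability $2e^{-t}$,
$$|\psi_v(x)-\varphi_v(z(x))|\le(r+\eta)/(2r)\le1.$$
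Outside the union of these events, $z(x)\in C_{\ell(x)}$. Hence $\omega(x-c_{\ell(x)})\le\Delta:=4K^2r$.

*Step 4. The leaf functions.* If $\beta\le1$, take $p_\ell=f_0(c_\ell)$. The error is at most $\Delta^\beta$.

Suppose that $\beta>1$. For $j\ge1$, give each $c\in Z_j$ a parent $c^*\in Z_{j-1}$ within distance $2^{1-j}$, and put $g_{j,c}=\nabla f_0(c)-\nabla f_0(c^*)$. For $c\in Z_0$, put $g_{0,c}=\nabla f_0(c)$. Then $\|g_{j,c}\|_\omega\le2\cdot2^{-j(\beta-1)}$.

Draw $\tilde g_{j,c}$ with $m'=\lceil m2^{(J-j)d}\rceil$. Since $\beta-1\le d/2$, the bound in (4) is at most
$$2\cdot2^{-j(\beta-1)}\,r\,2^{-(J-j)d/2}\le2r^\beta.$$
For a leaf $\ell$, choose $c^J\in Z_J$ within $r$ of $c_\ell$, and let $c^{J-1},\dots,c^0$ be its ancestors. Then $\sum_jg_{j,c^j}=\nabla f_0(c^J)$. Define
$$p_\ell(x)=f_0(c_\ell)+\sum_{j=0}^J\tilde g_{j,c^j}(x-c_\ell).$$
For fixed $x\in E_0$, we also require (4) for these functionals at $u=x-c_\ell$, for every leaf with $z(x)\in C_\ell$. By (6), each requirement fails with probability at most $2e^{-t}$. When all requirements hold, Taylor's theorem gives
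$$|p_{\ell(x)}(x)-f_0(x)|\le\Delta^\beta+r^{\beta-1}\Delta+2(J+1)r^\beta=\tilde O(r^\beta).$$
By Fubini's theorem, some realization meets the requirements of Steps 3 and 4 for all $x\in E_0$ outside a set of measure $r^{2\beta}$.

*Step 5. Size.* The first hidden layer computes $\rho(\pm y_i(x))$, using at most $2D^2$ parameters. The second copies these units and computes the positive and negative parts of all $\tilde w(x)$ and $\tilde g_{j,c}(x)$. It has $O(D+Jmr^{-d})$ parameters. The tree has $O(qr^{-d})$ nodes, and each $\psi_v$ or $p_\ell$ is an affine function of $O(J)$ units. Lemma 2 with $L_0=2$ completes part (b).

**Part (c).** Apply Lemma 1 to an $r$-net and $\{w/r:\|w\|_\omega\le1\}$, and route with $\psi_v=\varphi_v$. By (3), $\omega(x-c_{\ell(x)})\le(K+1)r$ on $E$. The Taylor polynomial of degree $s$ at $c_{\ell(x)}$ therefore has error at most $((K+1)r)^\beta$. If $s\le1$, these polynomials are affine, and Lemma 2 applies with $L_0=0$ and $W_0=O(Dr^{-d})$.

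Let $s\ge2$. Take a $1$-net $\{x_0\}$ and put $y=T(x-x_0)/\sqrt D$, so that $\|y\|_2\le1$ on $E$. For $j\in[s]$, the form $\nabla^jf_0(c_\ell)$ factors through $T$ with Euclidean operator norm at most $1$. Hence each Taylor polynomial is a polynomial in $y$ whose coefficients have absolute sum $O(D^{3s/2})$.

A network with $O(\log(1/\delta))$ layers and parameters multiplies two bounded numbers to accuracy $\delta$ (Yarotsky, 2017, Proposition 3). So $\tilde O(1)$ layers with $\tilde O(D^s)$ parameters carry $x$ and compute all monomials in $y$ of degree at most $s$, to accuracy $r^\beta D^{-3s/2}$ on $E$. Let $p_\ell$ be the corresponding linear combinations. Lemma 2 applies with $W_0=\tilde O(D^sr^{-d})$. ∎

### B.2 Proof of Theorem 2

*Step 1. Covering numbers.* Let $W,L\le n$. After deleting hidden units with no nonzero incoming parameter, each hidden layer has at most $W$ units. So $\mathcal F(W,L)$ is a union of at most $e^{CW\Lambda}$ classes with a fixed pattern of nonzero parameters. Each has pseudo-dimension $O(WL\log2W)$ (Bartlett et al., 2019). By Sauer's lemma, on any $2n$ points $\mathcal F(W,L)$ has a $1/n$-net in the maximum norm of size at most $\exp(C_1WL\Lambda^2)$, where $C_1$ is absolute.

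*Step 2. Oracle inequality.* We use the offset argument of Liang et al. (2015). Write $g=f-f_0$ and $\mathrm{pen}=\lambda WL\Lambda^2/n$, and let the subscript $n$ denote empirical norms and inner products. With suprema over all candidates in (2), define
$$S_1=\sup\{2\langle\xi,g\rangle_n-\tfrac12\|g\|_n^2-\tfrac12\mathrm{pen}\},\qquad S_2=\sup\{\|g\|_{L^2(\mu)}^2-2\|g\|_n^2-2\,\mathrm{pen}\}.$$
Let $a=\min\{1/9,1/(4\sigma^2)\}$. Given the covariates, each fixed $g$ satisfies
$$E\exp\{an(2\langle\xi,g\rangle_n-\tfrac12\|g\|_n^2)\}\le1.$$

For $S_2$, introduce an independent sample $X_i'$ and independent signs $\epsilon_i$. Put $h_i=g(X_i)^2$ and $h_i'=g(X_i')^2$, which lie in $[0,4]$. Symmetrization gives $ES_2\le E\sup\{R(g)-2\,\mathrm{pen}\}$, where
$$R(g)=\frac1n\sum_i\big(\tfrac32\epsilon_i(h_i'-h_i)-\tfrac12(h_i+h_i')\big).$$
Since $(h_i'-h_i)^2\le4(h_i+h_i')$, we have $E_\epsilon e^{anR(g)}\le1$.

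For large $\lambda$, we have $\sum_{W,L}\exp\{(C_1-a\lambda/2)WL\Lambda^2\}\le1$. By Jensen's inequality, both suprema, restricted to the nets of Step 1, have nonpositive expectation. Passing to the nets costs $C/n$ in expectation. Hence $ES_1,ES_2\le C/n$.

For any candidate $f$, the definition of $\hat f$ gives
$$\|\hat f-f_0\|_{L^2(\mu)}^2\le S_2+4\big(S_1+\|g\|_n^2-2\langle\xi,g\rangle_n+\mathrm{pen}+1/n\big).$$
Therefore
$$E\|\hat f-f_0\|_{L^2(\mu)}^2\le4\|f-f_0\|_{L^2(\mu)}^2+4\lambda WL\Lambda^2/n+C/n.$$

*Step 3. Conclusion.* Let $q$ be $1$, $q_\kappa$ or $D^{\max\{1,s\}}$ in the three cases. Apply Theorem 1 with $\varepsilon=(q/n)^{\beta/(2\beta+d)}$. If $\varepsilon>1/2$ or $WL>n$, the claimed bound is trivial, since the error is at most $4$. ∎

### B.3 Proofs of the Lower Bounds

Both lower bounds use the next two lemmas.

**Lemma 4 (Nearly disjoint sets).** *Let $1\le p\le D'$ and $\nu!>N^2p$. Put $h=\lfloor\sqrt{D'/p}\rfloor$ and $\gamma=2\nu\sqrt{p/D'}$. There are sets $S_{a,i}\subset[D']$ of size $h$, for $a\in[N]$ and $i\in[p]$, which are disjoint for each fixed $a$ and satisfy*
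$$\Big|S_{a,i}\cap\bigcup_jS_{b,j}\Big|\le\gamma h\qquad(a\ne b).$$

**Proof.** For each $a$ independently, choose $p$ disjoint sets uniformly at random. An intersection as above has at least $\nu$ elements with probability at most $\binom h\nu(ph/D')^\nu\le1/\nu!$. Take a union bound, and note that $\nu\le\gamma h$. ∎

Put $k_0=\lceil d\rceil$ and write $x=(x',x'')\in\mathbb R^{k_0}\times\mathbb R^{D-k_0}$. For $N=n_0^{k_0}$, let $g_1,\dots,g_N$ be the points of the grid $\{0,1/n_0,\dots,1-1/n_0\}^{k_0}$.

**Lemma 5 (Clusters).** *Let $\mu$ be uniform on $NM$ distinct points $(g_a,v_{a,u})\in[0,1]^D$, where $a\in[N]$ and $u\in[M]$. Let $\omega''$ be a seminorm with $\omega''(v_{a,u})\le1$. Suppose that, for each $a$, the vectors $v_{a,u}$ fall into at most $G$ groups of $\omega''$-diameter at most $2\gamma$, where $M\gamma^d\le1$. Put*
$$\omega(x)=r\max\{n_0\|x'\|_2,\ \omega''(x'')\},\qquad r=c_1N^{-1/d}.$$
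*For suitable $c_1,c_2>0$, depending only on $(\beta,d,G)$, the following hold.*

*(i) The distribution $\mu$ is $d$-dimensional in $\omega$.*

*(ii) Let $0<\delta\le c_2N^{-\beta/d}$, let $w_a$ be linear functionals with $|w_a|\le G\omega''$, and let $\phi_a\in\mathbb R$. Then some $f\in\mathcal H(\beta,\omega)$ satisfies $f(g_a,v_{a,u})=\delta\cos(\pi w_a(v_{a,u})+\phi_a)$ for all $a,u$.*

**Proof.** (i) We bound the size of an $\varepsilon$-net in three ranges.

- If $\varepsilon\ge2r$, divide the grid into boxes with $\lfloor\varepsilon/(r\sqrt{k_0})\rfloor+1$ points per side, and take one support point over each box. The net has one point, or at most $CN(r/\varepsilon)^{k_0}\le CN(r/\varepsilon)^d$ points.
- If $2\gamma r\le\varepsilon<2r$, take one point in each group. This gives at most $GN\le GN(2r/\varepsilon)^d$ points.
- If $\varepsilon<2\gamma r$, take all points. Their number is $MN\le N(2r/\varepsilon)^d$.

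Since $Nr^d=c_1^d$, a small $c_1\le1$ suffices.

(ii) Let $b$ be a smooth function supported in the open Euclidean ball of radius $1/2$, with $b(0)=1$. Put
$$f(x)=\delta\sum_ab(n_0(x'-g_a))\cos(\pi w_a(x'')+\phi_a).$$
The terms have disjoint supports, so $\|\nabla^jf\|_\omega\le C\delta r^{-j}$ for $0\le j\le s+1$. Between two points at distance $\varrho$, the increment of $\nabla^sf$ is thus at most $C\delta r^{-s}\min\{1,\varrho/r\}\le C\delta r^{-\beta}\varrho^{\beta-s}$. A small $c_2$ suffices. ∎

Below we always have $N\le Cn$, so Lemma 4 applies with $\nu=\lceil C\Lambda\rceil$. For a set $S$, let $\operatorname{av}_S(x'')$ be the average of the coordinates of $x''$ in $S$. The *plain design* is the case $M=1$, $v_{a,1}=0$, $\omega''=0$ and $\gamma=0$. With $w_a=0$ and $\phi_a\in\{0,\pi\}$, it realizes all sign patterns. Its seminorm is monotone and lies in $\Omega_1$.

**Proof of Theorem 3.** Let $D'=\lfloor\kappa^2\rfloor-k_0$. If $D'<4\nu^2$, use the plain design. Otherwise apply Lemma 4 with
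$$M=p=\big\lfloor(D'/4\nu^2)^{d/(d+2)}\big\rfloor,$$
which ensures $M\gamma^d\le1$. In both cases $cq_\kappa/\Lambda^2\le M\le q_\kappa$. Let $N$ be the least $k_0$-th power that is at least $(n/M)^{d/(2\beta+d)}$.

In the second case, let $v_{a,i}$ be the indicator vector of $S_{a,i}$. For $\theta\in\{\pm1\}^{N\times M}$, put
$$w_a=\frac12\sum_i\theta_{a,i}\operatorname{av}_{S_{a,i}},\qquad\omega''=2\max_a|w_a|.$$
Then $2w_a(v_{a,i})=\theta_{a,i}$, and $2|w_b(v_{a,i})|\le\gamma\le1$ for $b\ne a$. Grouping each cluster by the sign $\theta_{a,i}$ verifies the hypotheses of Lemma 5 with $G=2$. The seminorm $\omega$ depends on at most $\kappa^2$ coordinates, so $\omega\in\Omega_\kappa$. With $\phi_a=-\pi/2$, we obtain a function with the values $\delta\theta_{a,i}$.

In both cases, one fixed $\mu$ admits every pattern of values $\pm\delta$ on its $NM$ atoms. Take $\delta=\min\{c_2,\sigma/2\}N^{-\beta/d}$. Two patterns that differ in one sign give sample distributions with Kullback–Leibler divergence $2n\delta^2/(\sigma^2NM)\le1/2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator gets a constant fraction of the signs wrong in expectation, for some pattern. Its risk is therefore at least
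$$c\delta^2\ge c(M/n)^{2\beta/(2\beta+d)}.$$
The plain design gives the claim for monotone seminorms. ∎

To obtain the Corollary over norms, replace $\omega$ by $\omega/2+\zeta\|\cdot\|_2$. The support is finite and $\omega$ separates its points, so for small $\zeta>0$ no distance on it increases. Thus $\mu$ remains $d$-dimensional, and $2^{-\beta}f$ belongs to the new Hölder class.

**Proof of Theorem 4.** Here constants may depend on $\tau$.

*Step 1. Construction.* Fix an integer $k\ge1$ with $kd/(2k+d)\ge d/2-\tau$, and let $D'=D-k_0$. If $D'<4k\nu^2$, use the plain design. Otherwise let $P=2^m$ be the largest power of two not exceeding $(D'/4k\nu^2)^{d/(2k+d)}$. Put $p=kP$ and $M=P^k$, so that $M\gamma^d\le1$. In both cases $cD^{d/2-\tau}\Lambda^{-d}\le M\le D^{d/2}$.

Let $N$ be the least $k_0$-th power that is at least $\max\{(n/M)^{d/(2\beta+d)},C_2H\}$, where $C_2$ is a large absolute constant. Put $\delta^2=c_3N^{-2\beta/d}/\Lambda$ with $c_3$ small.

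In the second case, index the sets of Lemma 4 as $S_{a,j,\alpha}$, with $j\in[k]$ and $\alpha\in\mathbb F_2^m$. For $u=(u_1,\dots,u_k)\in(\mathbb F_2^m)^k$, let $v_{a,u}$ equal $\langle\alpha,u_j\rangle\in\{0,1\}$ on each $S_{a,j,\alpha}$, and $0$ elsewhere. This defines $\mu$.

Draw $\alpha_{a,j}\in\mathbb F_2^m$ and $\phi_a\in\{0,\pi\}$ independently and uniformly. With $S(a,j)=S_{a,j,\alpha_{a,j}}$ and coordinatewise absolute values, put
$$\omega''(x'')=\max_{a,j}\operatorname{av}_{S(a,j)}(|x''|),\qquad w_a=\sum_j\operatorname{av}_{S(a,j)}.$$
The resulting seminorm $\omega$ is monotone. Group cluster $a$ by the $k$ bits $\langle\alpha_{a,j},u_j\rangle$. A difference within a group vanishes on every $S(a,j)$, so it has $\omega''$-length at most $\gamma$ by Lemma 4. Lemma 5 with $G=2^k$ gives an admissible $f_0$ with
$$f_0(g_a,v_{a,u})=\delta\cos(\phi_a)\,(-1)^{\sum_j\langle\alpha_{a,j},u_j\rangle}.$$
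Let $z_1\in\mathbb R^{NM}$ be the vector of values of $f_0/\delta$. It has $N$ independent centered blocks of norm $\sqrt M$. By orthogonality of characters, its covariance is the identity. The same holds for the plain design with random $\phi_a$.

*Step 2. One linear estimator.* Let $V$ be the $n\times NM$ matrix that records which atom each $X_i$ equals. Then $\|V\|_{\rm op}^2$ is the largest number of times that an atom is sampled. By Chernoff's bound, this number is at most $C(n/(NM)+\Lambda)$ with probability at least $1/2$. For small $c_3$, this event implies $\|V\|_{\rm op}\le\sigma/\delta$. We condition on covariates in this event.

On the atoms, a linear estimator equals $BY$ for a matrix $B$. Its error vector is $\delta Az$, where
$$z=(z_1,\xi/\sigma),\qquad A=[\,BV-I,\ (\sigma/\delta)B\,].$$
For every $y\in\mathbb R^{NM}$,
$$\|y\|_2\le\|(BV-I)^\top y\|_2+(\sigma/\delta)\|B^\top y\|_2\le\sqrt2\,\|A^\top y\|_2.$$
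So $A$ has $NM$ singular values, all at least $1/\sqrt2$. Let $\Pi$ be the orthogonal projection onto its row space, and put $F=\|\Pi z\|_2$. Then $\|Az\|_2\ge F/\sqrt2$ and $EF^2=NM$.

*Step 3. Concentration.* We use Talagrand's inequality in the following form (Meckes, 2004, Corollary 4). Consider independent random vectors, each supported in a compact set of Euclidean diameter at most $b$. A convex $1$-Lipschitz function of them deviates from its median by at least $u$ with probability at most $4e^{-u^2/(4b^2)}$.

Apply this to $E[F\mid z_1]$ with $b=2\sqrt M$, and apply Gaussian concentration given $z_1$. For some number $m_0\ge0$, we get
$$\Pr(|F-m_0|\ge2u)\le6e^{-u^2/(16M)}\qquad(u>0).$$
Since $EF^2=NM$, it follows that $|m_0-\sqrt{NM}|\le C\sqrt M$ with $C$ absolute. For large $C_2$, we therefore have
$$\Pr(F\le\sqrt{NM}/2)\le6e^{-N/1024}\le e^{-H}/2.$$
With conditional probability at least $1/2$, every estimator in the family thus has squared $L^2(\mu)$ error at least $\delta^2/8$. Averaged over the random $f_0$, the expected minimum error is at least $\delta^2/32$. The choices of $M$, $N$ and $\delta$ give the stated bound. ∎
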